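# Tensor Deflation for CANDECOMP/PARAFAC: When Does a Best Rank Splitting Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank splitting fits a real tensor of order $N\ge3$, with all sizes at least $R$, by two blocks of multilinear ranks $(K,\dots,K)$ and $(R-K,\dots,R-K)$, where $K\le R/2$. The set of such sums is not closed. Nevertheless, if $R\ge 2K+2$, or if $R=2K+1$ and $N\ge4$, we prove that almost every real tensor has a unique best approximation, and that the blocks stay bounded along every minimising sequence. The same holds for rank-1 and rank-2 deflation of order-3 tensors whenever $R\ge3$. If $R=2K$ and $(N,K)\ne(3,2)$, an open set of tensors has no best approximation. Only the family $N=3$, $R=2K+1\ge7$ is left undecided.

## I. Introduction

A matrix always has a best approximation of a given rank. A real tensor need not, because the terms of a CANDECOMP/PARAFAC decomposition (CPD) can diverge while the error decreases. For two terms this happens on an open set of data [3].

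Phan, Tichavský and Cichocki [1], [2] proposed to compute a rank-$R$ CPD by deflation. Each step fits two blocks, of multilinear ranks $K$ and $R-K$ in every mode. Their formula for the cores divides by $1-\sigma_1^2\sigma_2^2\sigma_3^2$, where $\sigma_n$ is the cosine of a principal angle between the blocks in mode $n$. We ask whether least squares drives these angles to zero, so that the step has no solution.

Earlier results suggest that it should, with positive probability. Non-existence on sets of positive volume is known for the real CPD [3], [4], and for two-block decompositions [5] of real matrix pencils [6]. Qi, Michałek and Lim [7] proved almost sure existence over $\mathbb C$, including for block terms, and showed that their theorem fails over $\mathbb R$. Other guarantees require constraints on the factors [8] or small noise [9]. Limits of direct sums have been characterised [10], [11], but those results do not locate nearest points.

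We show that real rank splitting mostly escapes this problem, without constraints and at every noise level. In the table, "exists" means for almost every real tensor, and "fails" means on a nonempty open set.

| | $R=2K$ | $R=2K+1$ | $R\ge 2K+2$ |
|---|---|---|---|
| $N=3$, $K=1$ | fails [3] | exists | exists |
| $N=3$, $K=2$ | exists | exists | exists |
| $N=3$, $K\ge3$ | fails | undecided | exists |
| $N\ge4$ | fails | exists | exists |

Informally, two equal blocks can collide and continue as a complex conjugate pair, so the real model has a boundary. Unequal blocks pass through each other instead. The difficulty is that a nearest point may be singular, with different angles closing at different rates.

Section II states the results. Section III proves the existence theorem. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

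Throughout, $N\ge3$, $1\le K\le L$, $R=K+L$ and $d=L-K$. Tensors lie in $\mathbb R^{I_1\times\cdots\times I_N}$ with $I_n\ge R$, and $\|\cdot\|$ is the Frobenius norm. We identify vectors with linear forms. The expressions $X(x)$ and $X(x,y)$ denote contractions of $X$ with vectors in the modes to which they belong. For subspaces $V_n$ we write $V^\otimes=V_1\otimes\cdots\otimes V_N$. For vectors $v_{n,i}$ and a multi-index $\mathbf i$ we write $v_{\mathbf i}=v_{1,i_1}\otimes\cdots\otimes v_{N,i_N}$.

A *splitting* is an expression $X=G+H$ with $G\in U^\otimes$, $H\in V^\otimes$, $\dim U_n=K$ and $\dim V_n=L$. Let $\mathcal S$ be the set of tensors that have one. The deflation step is the problem

$$\inf_{X\in\mathcal S}\|Y-X\|. \tag{1}$$

If $U_n\cap V_n=0$, the normalisation of [2] gives an orthonormal system $v_{n,1},\dots,v_{n,L},w_{n,1},\dots,w_{n,K}$ in which the $v_{n,i}$ span $V_n$, and $U_n$ has the orthonormal basis

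$$u_{n,i}=\sigma_{n,i}v_{n,i}+\xi_{n,i}w_{n,i},\qquad \sigma_{n,i}\ge0,\quad \xi_{n,i}=(1-\sigma_{n,i}^2)^{1/2}. \tag{2}$$

Let $\sigma_{\max}$ be the largest $\sigma_{n,i}$, with $\sigma_{\max}=1$ if some $U_n\cap V_n\neq0$.

We use two standard tools.

*Centroid.* Let $X$ have size $R\times\cdots\times R$ and full multilinear rank. Its centroid $\mathrm{Cen}(X)$ consists of the matrix tuples $C=(C_1,\dots,C_N)$ with $X\times_1C_1=\dots=X\times_NC_N$. It is a commutative algebra, and each projection $C\mapsto C_n$ is injective [11, Thm. 2.10], [12]. Its idempotents correspond to direct sum decompositions of $X$ [11, Prop. 3.1].

*Shrinking.* Semialgebraic choices can be made by semialgebraic maps. Such a map on a semialgebraic manifold is smooth, with locally constant rank, on a dense open subset [13]. After passing to a nonempty open subset, we may therefore assume that our choices are smooth and that all dimensions, ranks and case distinctions are constant. We call this *shrinking*.

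**Theorem 1 (Existence).** *Suppose that one of the following holds:*

1. *$R\ge2K+2$;*
2. *$R=2K+1$ and $N\ge4$;*
3. *$N=3$ and $(K,R)\in\{(1,3),(2,4),(2,5)\}$.*

*Then for almost every $Y$, the infimum (1) is attained at a unique tensor $X$. Along every minimising sequence of splittings, $\limsup\sigma_{\max}<1$ and both blocks are bounded.*

*Proof:* See Section III.

**Theorem 2 (Equal blocks).** *If $R=2K$ and $(N,K)\ne(3,2)$, then (1) is not attained for any $Y$ in some nonempty open set.*

*Proof:* See Appendix E.

## III. Analysis of Diverging Blocks

### A. Limits of splittings

A *frame* consists, in each mode, of linearly independent vectors $v_{n,1},\dots,v_{n,L},w_{n,1},\dots,w_{n,K}$ and integer *levels* $0\le\ell_{n,1}\le\dots\le\ell_{n,K}$. The level records how fast an angle closes. Put $u_{n,i}=w_{n,i}$ at level $0$, and $u_{n,i}=v_{n,i}$ at positive levels. Let $U_n$ and $V_n$ be the spans of the $u_{n,i}$ and of the $v_{n,i}$.

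For $\mathbf i\in\{1,\dots,K\}^N$ let $\ell(\mathbf i)=\min_n\ell_{n,i_n}$. If $\ell(\mathbf i)=0$, put $E_{\mathbf i}=u_{\mathbf i}$. Otherwise let $E_{\mathbf i}$ be the sum, over the modes $n$ attaining the minimum, of $v_{\mathbf i}$ with its $n$th factor replaced by $w_{n,i_n}$. The *space of the frame* is

$$\Lambda=V^\otimes+\mathrm{span}\{E_{\mathbf i}\}=V^\otimes+U^\otimes+\mathrm{span}\{E_{\mathbf i}:\ell(\mathbf i)>0\}. \tag{3}$$

A frame is *degenerate* if some level is positive. Let $\mathcal B$ be the union of the spaces of all degenerate frames. It is semialgebraic, since only the order pattern of the levels matters.

**Lemma 1.** *Every $\Lambda$ lies in $\overline{\mathcal S}$. If a sequence of splittings has $\sigma_{\max}\to1$ and its tensors converge to $X$, then $X\in\mathcal B$.*

*Proof:* See Appendix A.

Put $P_n=V_n^\perp$ and $Q_n=U_n^\perp$. For $x\in P_n$,

$$E_{\mathbf i}(x)=\begin{cases}x(w_{n,i_n})\bigotimes_{m\ne n}u_{m,i_m}&\text{if }\ell_{n,i_n}=\ell(\mathbf i),\\0&\text{otherwise.}\end{cases}\tag{4}$$

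Consequently

$$Z(x,y)=0\qquad\text{for }Z\in\Lambda,\ x\in P_i,\ y\in Q_j,\ i\ne j. \tag{5}$$

Now let $X=H+\sum g_{\mathbf i}E_{\mathbf i}$, with $H\in V^\otimes$, lie in the space of a degenerate frame. Renumber the levels so that the smallest positive one is $1$. Put $u_{n,i}(s)=v_{n,i}+sw_{n,i}$ at level $1$, and $u_{n,i}(s)=u_{n,i}$ otherwise. The *opening curve* is

$$X(s)=H+\sum_{\ell(\mathbf i)=0}g_{\mathbf i}u_{\mathbf i}(s)+\sum_{\ell(\mathbf i)=1}g_{\mathbf i}\frac{u_{\mathbf i}(s)-v_{\mathbf i}}{s}+\sum_{\ell(\mathbf i)\ge2}g_{\mathbf i}E_{\mathbf i}. \tag{6}$$

It is polynomial in $s$, and $X(0)=X$. For $s\ne0$ it lies in the space of the frame in which each level-1 vector $w_{n,i}$ is replaced by $u_{n,i}(s)$ and given level $0$. Hence $X(s)\in\overline{\mathcal S}$ for both signs of $s$, and (5) holds for $X(s)$ with $P_i$ and $Q_j(s)=U_j(s)^\perp$.

### B. Exposed manifolds

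Call a nonempty semialgebraic submanifold $\Sigma\subset\mathcal B$ *exposed* if the following holds. Whenever a smooth curve in $\overline{\mathcal S}$, defined for $-\epsilon<s<\epsilon$, passes through $X\in\Sigma$ at $s=0$, its velocity there lies in $T_X\Sigma$. This property survives shrinking.

**Lemma 2.** *Suppose that the tensors having a nearest point of $\overline{\mathcal S}$ in $\mathcal B$ form a set of positive measure. Then, for the sizes $I_1=\dots=I_N=R$, there is an exposed manifold consisting of tensors of full multilinear rank.*

*Proof:* See Appendix B.

Let $\Sigma$ be such a manifold. We now have $\dim P_n=K$ and $\dim Q_n=L$. For each $X\in\Sigma$ choose a degenerate frame whose space contains $X$, and shrink so that it varies smoothly with constant levels. Stars denote the dual basis. Full rank forces every $w_{n,i}$ to occur in $X$, so the largest level is the same in all modes.

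Both $\Lambda$ and $X'(0)$ lie in $T_X\Sigma$. We will show that this is impossible.

### C. Rigidity of the larger block

A dot denotes the derivative along a given $Z\in T_X\Sigma$. Extend $x\in P_i$ and $y\in Q_j$ to nearby points of $\Sigma$ by orthogonal projection. Then $\dot x=\dot P_ix$ for a linear map $\dot P_i:P_i\to V_i$, and $\dot y\in U_j$. Differentiating (5) gives

$$Z(x,y)+X(\dot P_ix,y)+X(x,\dot y)=0. \tag{7}$$

Let $\mathcal N(X)$ be the space of tuples of linear maps $\alpha_n:P_n\to V_n$ such that, for every $j$ and every $y\in Q_j$, some $b\in\mathbb R^R$ satisfies

$$X(\alpha_ix,y)=X(x,b)\qquad\text{for all }i\ne j,\ x\in P_i. \tag{8}$$

By (5) and (7), $\dot P\in\mathcal N(X)$ whenever $Z\in\Lambda$. The same holds for $Z=X'(0)$, since then $Z(x,y)=-X(x,y'(0))$ for any smooth $y(s)\in Q_j(s)$ with $y(0)=y$.

**Lemma 3 (Rigidity).** *In cases 1 and 2 of Theorem 1, $\mathcal N(X)=0$ after shrinking.*

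*Proof:* See Appendix C.

### D. Opening the angles

**Lemma 4.** *In cases 1 and 2, there is no exposed manifold as in Lemma 2.*

*Proof:* For each $X$, choose among its degenerate frames one with the fewest indices of positive level. Take $Z=X'(0)$. By Lemma 3, $\dot P=0$.

Let $v,w$ be a level-1 pair in mode $j$, and let $x\in P_i$ with $i\ne j$. Since $w^*\in P_j\cap Q_j$, we have $X(x,w^*)=0$ throughout $\Sigma$. Hence
$$Z(x,w^*)=-X(x,\dot w^*),\qquad \dot w^*\in P_j.$$
On the other hand, $w^*-sv^*\in Q_j(s)$ gives $Z(x,w^*)=X(x,v^*)$. Thus $y=v^*+\dot w^*$ satisfies $X(x,y)=0$ for all such $x$.

Dual vectors $w_{j,h}^*$ of positive level lie in $Q_j$, so we may delete them from $y$. Add suitable combinations of the level-1 vectors $v_{j,h}$ to the level-0 vectors $w_{j,h'}$, so that each of these $y$ becomes the corresponding dual vector $v^*$. This leaves $U$, $V$ and, by (3), $\Lambda$ unchanged.

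In the new frame, $X(x,v^*)=0$ for every level-1 vector $v$. By (4), $g_{\mathbf i}=0$ whenever $\mathbf i$ has one entry of level $1$ and another of level at most $1$. The remaining terms of (6) do not depend on $s$. So $X=X(1)$ lies in the space of a frame with the same $V$ and fewer indices of positive level.

By minimality, that frame is not degenerate. It gives a splitting $X=G+H$ with subspaces $U_n'$ complementary to $V_n$. Since $X$ has full multilinear rank, the mode-$j$ fibres of the slices $X(x)=G(x)$, $x\in P_i$, span $U_j'$. By (5) they lie in $U_j$. Hence $U_j=U_j'$ for all $j$, which contradicts degeneracy. ∎

**Lemma 5.** *The conclusion of Lemma 4 also holds in case 3.*

*Proof:* See Appendix D.

*Proof of Theorem 1:* By Lemmas 2, 4 and 5, almost every $Y$ has no nearest point of $\overline{\mathcal S}$ in $\mathcal B$. Every limit point of a minimising sequence is a nearest point, so Lemma 1 gives $\limsup\sigma_{\max}<1$. The blocks are then bounded, because
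$$\|G+H\|^2\ge(1-\sigma_{\max})(\|G\|^2+\|H\|^2).$$
A convergent subsequence of blocks attains (1). Finally, the nearest point is unique wherever the Lipschitz function $\mathrm{dist}(\cdot,\overline{\mathcal S})^2$ is differentiable (locally Lipschitz suffices), which is almost everywhere. ∎

## IV. Examples

**Example 1 (The model is never closed).** Identify $\mathbb R^R$ with the polynomials in $t$ of degree below $R$. Let $X(a_1,\dots,a_N)$ be the coefficient of $t^{R-1}$ in $a_1\cdots a_N$ modulo $t^R$. Replacing $t^R$ by a nearby monic polynomial with distinct real roots gives a tensor of rank $R$, so $X\in\overline{\mathcal S}$.

The centroid of $X$ consists of the multiplications in $\mathbb R[t]/(t^R)$ and has no nontrivial idempotent. Hence $X\notin\mathcal S$, and "almost every" cannot be dropped from Theorem 1.

**Example 2 (Rank-2 block deflation).** The algorithm of [2] treats order-3 tensors with one $2\times2\times2$ block. Theorem 1 covers every $R\ge3$, with the blocks interchanged when $R=3$. Let the data be any tensor plus noise that has a density. With probability one the best splitting exists, and along each minimising sequence the denominators $1-\sigma_1^2\sigma_2^2\sigma_3^2$ are eventually bounded away from zero.

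The case $R=4$ escapes Theorem 2 for the same reason that every real quartic is a product of two real quadratics. A conjugate pair of complex blocks can be regrouped into two real blocks, as in Appendix D.

## V. Conclusions

Outside one family, we have determined exactly when real rank splitting has a solution for almost all data. Failure on an open set occurs there only for equal blocks, and not for two $2\times2\times2$ blocks.

For $N=3$ and $R=2K+1\ge7$ the count in Appendix C is too weak, and the question remains open. Our results concern the global optimum. They do not exclude divergence of a local method, nor do they bound the CP ranks of the fitted blocks.

## Appendix A: Proof of Lemma 1

At positive levels, replace $u_{n,i}$ by $\tilde u_{n,i}=v_{n,i}+t^{\ell_{n,i}}w_{n,i}$, and keep $\tilde u_{n,i}=u_{n,i}$ at level $0$. As $t\to0$, the tensor $E_{\mathbf i}$ is the limit of $\tilde u_{\mathbf i}$ if $\ell(\mathbf i)=0$, and of $t^{-\ell(\mathbf i)}(\tilde u_{\mathbf i}-v_{\mathbf i})$ otherwise. These tensors lie in $\tilde U^\otimes+V^\otimes\subset\mathcal S$. This proves the first claim.

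For the second, perturb the sequence slightly so that (2) applies. Put $\sigma_{\mathbf i}=\prod_n\sigma_{n,i_n}$. An orthonormal basis of $U^\otimes+V^\otimes$ is given by the products $v_{\mathbf j}$ together with
$$F_{\mathbf i}=(u_{\mathbf i}-\sigma_{\mathbf i}v_{\mathbf i})/(1-\sigma_{\mathbf i}^2)^{1/2}.$$
Pass to a subsequence along which all vectors converge, and all $\xi_{n,i}$ and their ratios converge in $[0,\infty]$.

If $\lim\xi_{n,i}>0$, assign level $0$ and take $\lim u_{n,i}$ as the new $w_{n,i}$. Group the other indices by the order of decay of $\xi_{n,i}$. Number the groups $1,2,\dots$, starting with the slowest. Let $\epsilon_\ell$ be one sequence from group $\ell$, and rescale $\lim w_{n,i}$ by $\lim\xi_{n,i}/\epsilon_\ell$. After reordering the indices, this is a degenerate frame.

If $\ell(\mathbf i)>0$, then $F_{\mathbf i}$ tends to a multiple of $E_{\mathbf i}$. Otherwise it tends to a combination of $E_{\mathbf i}$ and $v_{\mathbf i}$. Hence $X\in\Lambda$. ∎

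## Appendix B: Proof of Lemma 2

*Tangency.* This step adapts the normal-space argument of [7, Thm. 4.2]. The set in the hypothesis is semialgebraic, so it has interior. On an open subset choose a nearest point $p(Y)\in\mathcal B$, and shrink so that $p$ is a submersion onto a manifold $\Sigma$.

The fibre $p^{-1}(X)$ lies in $X+(T_X\Sigma)^\perp$ and has the same dimension, so it is open there. Let $Z$ be the velocity of a two-sided curve in $\overline{\mathcal S}$ through $X$. Then $Z\perp Y-X$ for every $Y$ in the fibre, so $Z\in T_X\Sigma$. Thus $\Sigma$ is exposed.

*Full rank.* Shrink so that the multilinear rank is constant. Suppose that the mode-$n$ unfolding of $X$ has rank below $R$. The set $\mathcal S$ is the image of a polynomial map and contains tensors of mode-$n$ rank $R$. So $X$ is a limit of such tensors $X_k\in\mathcal S$. Along a subsequence, the row spaces of their unfoldings converge to an $R$-dimensional space $W$.

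Since $X_k\times_nM\in\mathcal S$ for every $M$, the linear space $\mathbb R^{I_n}\otimes W$ lies in $\overline{\mathcal S}$. It contains $X$, so it lies in $T_X\Sigma$. Choose nonzero vectors $a$ and $b\in W$ in the left and right kernels of the unfolding of $X$. The matrix $ab^T$ is not tangent to the matrices of that fixed rank, a contradiction.

*Compression.* Fix linear maps $\mathbb R^{I_n}\to\mathbb R^R$ that are injective on the mode spaces of one point of $\Sigma$. Shrink so that this holds at all points, and so that the induced map is a submersion onto a manifold $\Sigma'$. Frames map to frames, since they span the mode spaces. A curve through the image of $X$ lifts to a curve through $X$ by the inverse maps onto those spaces. Hence $\Sigma'$ is exposed. ∎

## Appendix C: Proof of Lemma 3

Suppose, after shrinking, that $\mathcal N(X)\ne0$ throughout $\Sigma$. Choose $\alpha\in\mathcal N(X)$ smoothly so that each $\alpha_i$ has the largest possible rank $r_i$. Choose it also so that $\alpha_i$ maps into $Q_i$ only if the $i$th component of every element of $\mathcal N(X)$ does.

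### 1) A counting inequality

Fix a set $\mathcal I$ of modes. Let $\mathcal J$ be the set of modes $j$ such that $r_i>0$ for some $i\in\mathcal I\setminus\{j\}$. Let $k_j$ be the dimension of the span of the mode-$j$ fibres of the slices $X(x)$, where $x\in\ker\alpha_i$ and $i\in\mathcal I\setminus\{j\}$. Define $\bar k_j$ likewise with $x\in P_i$. Both spans lie in $U_j$.

Choose $d$-dimensional spaces $D_j\subset Q_j$ with $D_j\cap P_j=0$. Let $c$ be the codimension in $V^\otimes$ of the tensors $Z$ satisfying
$$Z(\alpha_ix,y)=0\qquad(i\in\mathcal I,\ j\in\mathcal J\setminus\{i\},\ x\in P_i,\ y\in D_j).$$
We claim that

$$c\le\sum_{i\in\mathcal I}r_i(R-r_i)+d\sum_{j\in\mathcal J}(K-k_j). \tag{9}$$

Let $\mathcal N_{\mathcal I}$ be the projection of $\mathcal N(X)$ to the modes in $\mathcal I$, and let $\nu$ be its dimension. We impose linear conditions on $Z\in V^\otimes\subset T_X\Sigma$ in four steps.

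(a) At most $\nu$ conditions give $\dot P_i=0$ for all $i\in\mathcal I$.

(b) Now (7) gives $X(x,\dot y)=0$ for $x\in P_i$, $i\in\mathcal I\setminus\{j\}$. So $K-\bar k_j$ conditions for each basis vector $y$ of $D_j$ give $\dot y=0$.

(c) By (a), $\dot\alpha_i$ lies in the tangent space at $\alpha_i$ to the maps $P_i\to V_i$ of rank $r_i$. This space has dimension $r_i(R-r_i)$. By maximality of the ranks, the product of these tangent spaces contains $\mathcal N_{\mathcal I}$. So $\sum r_i(R-r_i)-\nu$ conditions give $(\dot\alpha_i)_{i\in\mathcal I}\in\mathcal N_{\mathcal I}$.

(d) Differentiate (8), with $b$ chosen smoothly. Use $Z(x)=0$, and apply (8) to $\dot\alpha$. This gives a vector $b'$ such that
$$Z(\alpha_ix,y)=X(x,b')\qquad\text{for all }i\in\mathcal I\setminus\{j\},\ x\in P_i.$$
Taking $x\in\ker\alpha_i$ shows that $b'$ annihilates the span defining $k_j$. So $\bar k_j-k_j$ conditions for each $y$ make these contractions vanish.

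Adding the numbers of conditions proves (9).

Call mode $i$ *special* if $r_i=1$, $P_i\subset Q_i$, and $\alpha_i$ maps into $Q_i$. If such an $i$ lies in $\mathcal I\cap\mathcal J$, then $Q_i=P_i+D_i$ is stationary after (a) and (b). In (c) we may then use maps $P_i\to Q_i\cap V_i$, whose rank-1 locus has dimension $K+d-1=R-1-K$. Each such mode therefore lowers the right side of (9) by $K$.

### 2) One mode at a time

For $\mathcal I=\{i\}$ and $r=r_i\ge1$, inequality (9) gives

$$r(L^{N-1}-K^{N-1})\le r(R-r)+(N-1)dK. \tag{10}$$

If $N\ge4$ and $d\ge1$, then $L\ge2$ and
$$L^{N-1}-K^{N-1}\ge d\,\bigl(L^2+LK+(N-3)K\bigr)\ge 2L+(N-1)dK.$$
Since $2L>R$, this contradicts (10).

Let $N=3$ and $d\ge2$. Then (10) gives $r(d-1)R<2dK<2(d-1)R$. Hence every $r_i\le1$.

### 3) All three modes

Take $\mathcal I=\{1,2,3\}$. Let $e$ be the number of modes with $r_i=1$, and let $a_i$ span the image of $\alpha_i$ in these modes. If such a mode is not special, choose $D_i$ with $a_i\notin D_i+P_i$.

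In each mode use a basis modulo $P_n$ that contains $a_n$, when defined, and a basis of $D_n$. The conditions defining $c$ set $L^2-K^2=dR$ entries to zero in each slice $Z(a_i)$. Two such sets of entries overlap in $d$ entries, or in $d+K$ entries if both modes are special.

With $f\le3$ special modes, the extra overlap $\binom f2K$ is covered by the saving noted above. Thus
$$e\,dR-\tbinom e2d\le e(R-1)+d\sum_{j\in\mathcal J}(K-k_j).$$
Since $d\ge2$ and $R\ge2K+2$,
$$\sum_{j\in\mathcal J}(K-k_j)\ge e\left(K+\tfrac32\right)-\tbinom e2 .$$

This excludes $e=3$. Number the modes so that $r_1=1$ and $r_3=0$. If $e=1$, then $k_2+k_3<K$. If $e=2$, then $k_1+k_2+k_3\le K-2$, and $k_1\ge1$ because $\ker\alpha_3=P_3$. In both cases

$$k_2+k_3+2r_2<K. \tag{11}$$

### 4) A lower bound on the spans

Shrink so that a fixed vector $g$ has $g(u_{1,K})\ne0$ throughout $\Sigma$. For $\{i,j\}=\{2,3\}$ we claim that

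$$\ell_{i,p}\le\ell_{j,K+1-p}\quad\Longrightarrow\quad p\le k_j+2r_i. \tag{12}$$

The bilinear form $X(g,\cdot,\cdot)$ on $P_i\times\mathbb R^R$ has constant rank $\rho\le k_j+r_i$. Let $x$ and $b$ lie in its left and right kernels. Differentiating gives
$$Z(g,x,b)=-X(g,\dot P_ix,b).$$
For $Z\in\Lambda$ we have $\dot P\in\mathcal N(X)$. So $Z(g,\cdot,\cdot)$ has rank at most $r_i$ on the two kernels.

The level $\ell_{1,K}$ is the largest. By (4), the forms $Z(g,\cdot,\cdot)$ with $Z\in\Lambda$ therefore include every element of
$$\mathrm{span}(w_{i,1},\dots,w_{i,p})\otimes\mathrm{span}(u_{j,K+1-p},\dots,u_{j,K}).$$
Both kernels have codimension $\rho$, so one of these forms has rank at least $p-\rho$ on them. This proves (12).

Finally, take $p=k_3+2r_2+1$ and $q=K+1-p$. By (11), $p\le K$ and $q>k_2$. Either $\ell_{2,p}\le\ell_{3,q}$ or $\ell_{3,q}\le\ell_{2,p}$. Both contradict (12). ∎

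## Appendix D: Proof of Lemma 5

Here $N=3$, and juxtaposition of vectors denotes their outer product. Let $x_n=w^*_{n,i_n}$ have positive levels. By (5), $X(x_m,x_n)=0$ on $\Sigma$ for $m\ne n$. Differentiating $X(x_1,x_2,x_3)=0$ therefore gives

$$Z(x_1,x_2,x_3)=0\qquad\text{for all }Z\in T_X\Sigma. \tag{13}$$

### 1) Frames with one positive level

Suppose that, on an open part of $\Sigma$, the frames can be chosen with levels $0$ and $1$ only. This is automatic for $K=1$. Let $z_n\ge1$ be the number of level-1 indices in mode $n$.

Define $A_n(s)$ to vanish on $V_n$, to send $w_{n,i}$ to $u_{n,i}(s)$ at level $1$, and to send it to $sw_{n,i}$ at level $0$. Then $A(s)\in\mathrm{Cen}(X(s))$ and $A(s)^2=sA(s)$. The tuple $A=A(0)$ also varies along $\Sigma$, with $A^2=0$ and constant ranks.

Differentiate the centroid equations once along the curve and once along $\Sigma$, both in the direction $X'(0)$. Subtracting gives
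$$C=A'(0)-\dot A\in\mathrm{Cen}(X),\qquad CA+AC=A.$$
By commutativity, $CA=AC=A/2$. So $C_n$ acts as $1/2$ on $\mathrm{im}\,A_n$ and on $\mathbb R^R/\ker A_n$. Constant rank gives $\dot A_n\ker A_n\subset\mathrm{im}\,A_n$. Hence $C_n$ acts as $A_n'(0)$ on $\ker A_n/\mathrm{im}\,A_n$.

The eigenvalues of $C_n$ are thus $0,\frac12,1$, with multiplicities $L-z_n$, $2z_n$, $K-z_n$. Its spectral projectors give a direct sum $X=X_0+X_{1/2}+X_1$. Since $K-z_n\in\{0,1\}$ and $X$ has full multilinear rank, all $z_n$ equal one number $z$. Let $M_n$ be the generalised eigenspace for $1/2$. It contains $\mathrm{im}\,A_n$, and the other generalised eigenspaces lie in $\ker A_n$.

If $z=1$, then $\dim M_n=2$. In all three formats $\{K,L\}=\{2,R-2\}$, so $X+M^\otimes\subset\mathcal S$. Thus $M^\otimes\subset T_X\Sigma$. This contradicts (13), because $x_n$ does not vanish on $M_n$.

If $z=2$, then $K=2$, $X_1=0$, and $X_0$ has rank at most one. Project the $w_{n,i}$ onto $M_n$ along the other generalised eigenspaces, which lie in $V_n$. Then $X_{1/2}=\sum(g_{\mathbf i}E_{\mathbf i}+h_{\mathbf i}v_{\mathbf i})$, summed over $\{1,2\}^3$. Consider
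$$X_0+\sum_{t=\pm\sqrt\delta}\ \sum_{\mathbf i}\Bigl(\frac{g_{\mathbf i}}{2t}+\frac{h_{\mathbf i}}2\Bigr)\bigotimes_n(v_{n,i_n}+tw_{n,i_n}).$$
This is a real polynomial in $\delta$, equal to $X$ at $\delta=0$. For $\delta>0$ it lies in $\mathcal S$.

For $\delta<0$ it equals $X_0+G+\overline G$, with $G$ a complex $2\times2\times2$ block. Such a $G$ is a limit of sums $G_1+G_2$ of two complex rank-1 tensors. Each $G_k+\overline G_k$ is a real block of multilinear rank at most $(2,2,2)$. So the curve stays in $\overline{\mathcal S}$. Applying (13) to its velocity gives $g_{\mathbf i}=0$ for all $\mathbf i$, contradicting full rank.

### 2) A normal form for the remaining frames

Now $K=2$, and we may assume that no point of $\Sigma$ has a frame as in 1). Write $v_n,w_n$ for index $2$, which has the largest level $m$. Write $v_n',w_n'$ for index $1$, of level $\ell_n$, and order the modes so that $\ell_1\le\ell_2\le\ell_3$. Let $\mathcal X_n=\{X(x):x\in P_n\}$, a plane of matrices.

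If $\ell_2<\ell_3$, then (4) gives $\mathcal X_3\subset\mathbb Rv_1v_2$, which is impossible. If $0<\ell_1<\ell_2$, we may reset $\ell_1=0$ without changing $\Lambda$. So $0<\ell_2=\ell_3<m$ and $\ell_1\in\{0,\ell_2\}$. Modulo $V^\otimes$, the tensor $X$ is then determined by its slices along the $P_n$.

Suppose $\ell_1=\ell_2$. By (4), there are numbers $p,p_1,p_2,p_3$ such that
$$\mathcal X_1=\mathrm{span}(v_2v_3,\ p\,v_2'v_3'+p_2v_2v_3'+p_3v_2'v_3),$$
and symmetrically in the other modes. If the slices of some $F\in U^\otimes$ span each $\mathcal X_n$, a change of the bases $w_n,w_n'$ gives a frame with all levels $1$. Such an $F$ exists in two cases:

- If $p\ne0$, take $F=v_1v_2v_3+\bigotimes_n(v_n'+p_nv_n/p)$.
- If $p=0$ and $p_1p_2p_3\ne0$, take $F=v_1'v_2v_3/p_1+v_1v_2'v_3/p_2+v_1v_2v_3'/p_3$.

So we may assume $p=p_1=0$. Then $\mathcal X_2=U_1\otimes v_3$ and $\mathcal X_3=U_1\otimes v_2$.

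Suppose instead that $\ell_1=0$. Then $\mathcal X_2=v_1\otimes U_3$, $\mathcal X_3=v_1\otimes U_2$, and $v_2v_3\in\mathcal X_1\subset U_2\otimes U_3$. If $\mathcal X_1$ contained a rank-2 matrix $M$, the slices of $v_1\otimes M$ would likewise give a frame with levels $(0,1),(1,1),(1,1)$. So $\mathcal X_1$ is $v_2\otimes U_3$ or $U_2\otimes v_3$.

In every remaining case, permuting modes and changing bases gives

$$X=H+w_1v_2v_3+w_1'(v_2v_3'+\gamma v_2'v_3)+\sum_{h=1}^2e_h(w_{2,h}v_3+v_2w_{3,h}). \tag{14}$$

Here $H\in V^\otimes$, $\gamma\in\mathbb R$, and $e_1,e_2$ is an arbitrary basis of a plane $E\subset V_1$. For $x\in P_2$ we have $X(x)=\iota(x)\otimes v_3$, where $\iota:P_2\to E$ is an isomorphism.

### 3) Excluding the normal form

Put $b=v_2+s\gamma v_2'$ and $c=v_3+sv_3'$. In (14), replace the $w_1'$ term by $w_1'(bc-v_2v_3)/s$, and the $e_2$ term by $e_2(w_{2,2}c+bw_{3,2})$.

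For $s\ne0$ the result is $H$ plus two tangent vectors to the rank-1 tensors, at the points $e_1v_2v_3$ and $e_2bc$ of $V^\otimes$. So the curve lies in $\overline{\mathcal S}$. Its velocity satisfies
$$Z(x,y)=y(v_3')\,\eta\iota(x)\qquad(x\in P_2,\ y\in v_3^\perp),$$
where $\eta$ is the projector onto $e_2$ along $e_1$. Such projectors span $\mathrm{End}(E)$, so every $\eta\in\mathrm{End}(E)$ arises from some $Z\in T_X\Sigma$.

Differentiating $X(x,y)=0$ along this $Z$ gives a map $\alpha_\eta:P_2\to V_2$ and a linear form $c_\eta$ with

$$y(v_3')\,\eta\iota(x)+X(\alpha_\eta x,y)+c_\eta(y)\,\iota(x)=0. \tag{15}$$

For $y\in P_3$, the slice $X(y)$ ranges over $E\otimes v_2$. So (15) forces $\alpha_\eta x\perp v_2$. Thus $\alpha_\eta$ maps into $F=V_2\cap v_2^\perp$, which has dimension $L-1\le2$.

Take $y_0\perp v_3$ with $y_0(v_3')=1$, and take $\eta_0$ without real eigenvalues. By (15), $\alpha_{\eta_0}$ is injective. Hence $L=3$ and $\alpha_{\eta_0}$ maps onto $F$.

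Let $0\ne y_1\in V_3$ be orthogonal to $v_3$ and $v_3'$. Put $Ba=X(a,y_1)$ for $a\in F$. By (15), $B\alpha_\eta=-c_\eta(y_1)\iota$. If $B\ne0$, then $B$ is injective, so all $\alpha_\eta$ are proportional. Then (15) at $y_0$ makes all the maps $\eta+c_\eta(y_0)\mathrm{Id}$ proportional, which is impossible in the four-dimensional space $\mathrm{End}(E)$. So $B=0$.

Therefore, throughout $\Sigma$, $X(a,y)=0$ for all $a\in v_2^\perp$ and $y\in P_3+\mathbb Ry_1$. In particular $X(y_1)=e\otimes v_2$ for some vector $e$. Differentiating along $Z\in V^\otimes$ gives
$$Z(a,y_1)=-\dot a(v_2)\,e-X(a,\dot y_1)\qquad(a\in F).$$
The left side ranges over the six-dimensional space of maps $F\to V_1$. The right side depends on only four parameters: two for the form $a\mapsto\dot a(v_2)$, and two for $\dot y_1$ modulo $P_3+\mathbb Ry_1$. This is a contradiction. ∎

## Appendix E: Proof of Theorem 2

*A block with trivial centroid.* We first find a $K\times\cdots\times K$ tensor $F$ of full multilinear rank whose centroid consists of scalars. For $K=1$ take $F=1$. Otherwise take $F=\sum_{r=0}^Ka_r^{\otimes N}$, where $a_1,\dots,a_K$ is the standard basis and $a_0$ is their sum.

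If $C\in\mathrm{Cen}(F)$, every slice $M$ in modes 1 and 2 satisfies $C_1M=MC_2^T$, so its column space is invariant under $C_1$. For $N\ge4$, each $a_ra_r^T$ is such a slice. For $N=3$ and $K\ge3$, the slices $a_ra_r^T+a_0a_0^T$ and their differences make every plane $\mathrm{span}(a_r,a_{r'})$ invariant. In both cases all the $a_r$ are eigenvectors, so $C$ is scalar.

*A collision point.* Let $I_n=R$. For a frame with all levels $1$, put $X_*=\sum F_{\mathbf i}E_{\mathbf i}\in\overline{\mathcal S}$. Define $A_nw_{n,i}=v_{n,i}$ and $A_nv_{n,i}=0$.

The tensor $X_*$ is the Kronecker product of $F$ with the tensor obtained for $K=1$. The centroid of the latter is a commutative algebra of $2\times2$ matrices, so it has dimension at most two. In general, $\mathrm{Cen}(X)$ is isomorphic to $\bigcap_n\{X\times_nM:M\text{ a matrix}\}$, whose dimension is multiplicative under Kronecker products. Hence $\mathrm{Cen}(X_*)=\mathrm{span}(\mathrm{Id},A)$.

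*A local model.* Consider pairs $(C,X)$ near $(A,X_*)$ such that
$$C_n^2=\delta\,\mathrm{Id}\ \text{ for a common }\delta,\qquad\langle C,A\rangle=\|A\|^2,\qquad C\in\mathrm{Cen}(X).$$
Solutions of the first equation are freely parametrised by $\delta$ and the vectors $C_nw_{n,i}$. The second equation fixes the scale.

For fixed $C$, each mode is a free module of rank $K$ over $\mathbb R[t]/(t^2-\delta)$. The admissible $X$ are the linear forms on the tensor product of these modules over that algebra, so they form a space of constant dimension $2K^N$. The pairs therefore form a manifold on which $\delta$ has nonzero differential.

The map $(C,X)\mapsto X$ is an immersion at $(A,X_*)$. Indeed, if $\dot X=0$, then $\dot C=a\,\mathrm{Id}+bA$. The first equation gives $a=0$, and the second gives $b=0$. Locally the image is thus a manifold $\mathcal M$, with $\delta$ as one of its coordinates.

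Points of $\mathcal M$ with $\delta>0$ split along the eigenspaces of $C$. Conversely, let $X_k\in\mathcal S$ tend to $X_*$. For large $k$, $X_k$ has full multilinear rank. The tuple acting as $1$ on $U_n$ and as $-1$ on $V_n$ is then a traceless element of $\mathrm{Cen}(X_k)$. After normalisation, its limit points are traceless elements of $\mathrm{Cen}(X_*)$, hence equal to $\pm A$. So near $X_*$,
$$\mathcal S=\{X\in\mathcal M:\delta>0\}.$$
For $I_n>R$ the same description holds after taking the product of $\mathcal M$ with charts for the $R$-dimensional mode spaces.

*Non-attainment.* Let $\pi$ be the nearest-point projection from a small tubular neighbourhood onto $\mathcal M$, and let $Y$ be close to $X_*$. A minimiser of (1) would lie within $2\|Y-X_*\|$ of $X_*$. Since $\mathcal S$ is open in $\mathcal M$ there, it would be a critical point of the distance on $\mathcal M$, and hence equal to $\pi(Y)$. So no minimiser exists on the nonempty open set where $\delta(\pi(Y))<0$. ∎
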